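# Volumetric Cutting Plane Algorithms for Two-Stage Stochastic Linear Programs with a Warm-Started Interior Point Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volumetric algorithm of Ariyawansa and Jiang [2] for two-stage stochastic linear programs calls its oracle $O(n_1L)$ times, and each call restarts an interior point method on the $K$ second-stage problems. This gives a bound of $O(n_1\sqrt{n_2}\,L^2)$ Newton steps per realization, where $n_1$ and $n_2$ are the numbers of first- and second-stage variables and $2^{-L}$ is the accuracy. We ask how much of this work can be saved if the oracle keeps its iterates between calls. We assume that the first-stage feasible set and the second-stage dual feasible sets are bounded and contain known balls, with radii and data controlled by $L$. We present a class of deterministic volumetric algorithms. One member makes $O(n_1L)$ calls and takes $O((n_1+n_2)L)$ second-stage Newton steps per realization over the entire run. Another needs $O(\sqrt{n_1(n_1+n_2)}\,L)$ calls and as many Newton steps per realization. The step counts are averages over the realizations and do not depend on $K$.

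*Key words:* Stochastic programming, cutting planes, volumetric center, warm start, self-concordant barrier.

## 1 Introduction

We study the two-stage stochastic linear program

$$\text{minimize}\quad Z(x):=c^{\mathsf T}x+\sum_{l=1}^Kp^lQ^l(x)\quad\text{subject to}\quad x\in X, \tag{1}$$

where $p^l$ is the probability of realization $l$ and

$$Q^l(x):=\min_{y\in\mathbb R^{n_2}}\{(q^l)^{\mathsf T}y: M^ly=h^l-T^lx,\ y\ge0\}.$$

The first-stage equations have been eliminated, so that $X\subset\mathbb R^n$ is given by $n_1$ inequalities, with $1\le n\le n_1$. Let $W^l:=\{w\in\mathbb R^{m_2}:(M^l)^{\mathsf T}w\le q^l\}$. We make two assumptions, for a given $L\ge1$.

(A1) Each of the sets $X,W^1,\dots,W^K$ lies in the ball of radius $2^L$ about the origin and contains a ball of radius $2^{-L}$. The centers $x_0,w_0^1,\dots,w_0^K$ of the small balls are known.

(A2) The numbers $n_1,n_2,\|c\|,\|h^l\|,\|T^l\|$ are at most $2^L$.

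The two radii for $W^l$ are also assumed in [2, (A4)]. They imply that

$$Q^l(x)=\max\{(h^l-T^lx)^{\mathsf T}w:\ w\in W^l\} \tag{2}$$

is finite for every $x$, so no feasibility cuts are needed. We seek $x\in X$ with $Z(x)\le\min_XZ+2^{-L}$, and we work in exact real arithmetic.

Ariyawansa and Jiang [2] obtained polynomial counterparts of the method of Van Slyke and Wets [14] for (1). The best of these is based on volumetric centers [13,1] and calls an oracle $O(n_1L)$ times. The oracle runs a path-following method on each problem (2). It may exit as soon as the current iterates give a cut, and the $K$ runs need not have advanced equally far. In the worst case, however, a call is charged $O(\sqrt{n_2}\,L)$ Newton steps per realization.¹

The sets $W^l$ do not depend on $x$, so the iterates of one call remain feasible in the next. This suggests a question: *how many Newton steps does the oracle need over the whole run if it resumes its earlier work instead of restarting?* Feasibility alone does not settle it. Successive test points can be far apart, and even for $W^l=[-1,1]$ it can take order $L$ short steps to pass from one central point to another.

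We show that the $O(n_1L)$ calls can be served with $O((n_1+n_2)L)$ Newton steps per realization in total. When $n_2=O(n_1)$, this is the cost of a bounded number of steps per call. Allowing more calls lowers the total to $O(\sqrt{n_1(n_1+n_2)}\,L)$, which improves the bound obtained from [2] by a factor of order $L\sqrt{\min\{n_1,n_2\}}$.

Two devices are responsible. First, the oracle moves from the best known point toward the test point only while a smoothed objective appears to decrease, and its Newton steps are charged to that decrease. Second, when the smoothing is reduced, all cuts are translated outward together. In contrast to the translation of a single cut studied in [2], this is an affine change of the polytope and requires no recentering.

Our ingredients have several sources. Barrier smoothing of the recourse function was analyzed by Zhao [17]. His method, like path following on the equivalent large linear program with the factorization of Birge and Qi [4], has an iteration bound $O(\sqrt{n_1+Kn_2}\,L)$ that grows with $K$. Cuts from unfinished interior point runs are studied in [16]. The warm-start bounds of [15] depend on the size of the perturbation and on condition numbers. Searching between a good point and a proposed point is used in [3,5]. Counting Newton steps by Riemannian length follows [12], and the balance between the number and the size of parameter updates is familiar from barrier methods [6].

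The work closest in spirit is that of Fomin and Gasnikov [8]. They avoid accurate inner solves in a center-of-gravity method for saddle-point problems with one low-dimensional block, and they too let the localization set grow between epochs. We know of no bound on interior point steps that follows from their work. Randomized methods for linear programs of small treewidth [7] attain arithmetic cost nearly linear in $K$ and $L$ by maintaining a factorization of the whole program. They are not cutting plane methods, and we do not claim to improve their arithmetic bounds.

In §2 we describe the oracle and bound the cost of a call. In §3 we state and analyze the algorithms. In §4 we choose their parameter and compare the resulting bounds.

¹ This factor $L$ is present in [2, §5 and Theorem 18]. It is omitted from [2, Theorem 17] and from the closing summary there, but no argument for removing it is given.

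## 2 An oracle that resumes its earlier work

Let $F^l$ be a $\nu$-self-concordant barrier for $W^l$, with $1\le\nu\le2^L$. The logarithmic barrier of the nontrivial inequalities defining $W^l$ qualifies with $\nu:=n_2$.

### 2.1 Following a segment for one realization

We omit the superscript $l$ in this subsection. For $w\in\operatorname{int}W$, let $\|\cdot\|_w$ be the norm defined by $\nabla^2F(w)$, and let $\|\cdot\|_w^*$ be its dual. Put

$$F^*(u):=\max_w\{u^{\mathsf T}w-F(w)\},\qquad G(u,w):=F^*(u)-u^{\mathsf T}w+F(w)\ge0,$$

and denote the maximizer by $w(u)$. Then $\nabla F(w(u))=u$, $\nabla F^*(u)=w(u)$ and $\nabla^2F^*(u)=\nabla^2F(w(u))^{-1}$. A *Newton step for $u$* replaces $w$ by $w-\nabla^2F(w)^{-1}(\nabla F(w)-u)$.

Let $\omega(\xi):=\xi-\ln(1+\xi)$ for $\xi>-1$. We use the following standard facts [10, Chapter 4], [11, Chapter 2].

(B1) If $\|w'-w\|_w\le\delta<1$, then $w'\in\operatorname{int}W$, and the ratio of the norms at $w$ and $w'$ lies between $1-\delta$ and $1/(1-\delta)$. The same holds for the dual norms.

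(B2) If $\lambda:=\|\nabla F(w)-u\|_w^*<1$, then $\|w-w(u)\|_w\le\lambda/(1-\lambda)$ and $G(u,w)\le\omega(-\lambda)$. After a Newton step for $u$, the new value of $\lambda$ is at most $\lambda^2/(1-\lambda)^2$.

(B3) $F^*$ is self-concordant. Thus, for $v\ne0$ and $\psi(s):=F^*(u+sv)$, the function $(\psi'')^{-1/2}$ is 1-Lipschitz, and $\psi(0)\ge\psi(s)-s\psi'(s)+\omega(s\sqrt{\psi''(s)})$ for $s\ge0$.

(B4) $\|\nabla F(w)\|_w^*\le\sqrt\nu$, and $\exp(-F/\nu)$ is concave. In particular, $\nabla F(w)^{\mathsf T}(w'-w)<\nu$ for $w'\in\operatorname{int}W$.

We call $w$ *centered* for $u$ if $\lambda\le1/24$, and *close* for $u$ if $\lambda\le1/6$. By (B1) and (B2), a close point satisfies

$$\|w-w(u)\|_w\le\tfrac15,\qquad\|w-w(u)\|_{w(u)}\le\tfrac14,\qquad G(u,w)\le\tfrac1{50}, \tag{3}$$

and one Newton step makes it centered.

To *follow the segment* $u(s):=u(0)+sv$, $0\le s\le1$, we start at $s_0:=0$ with a point $w_0$ centered for $u(0)$. Given $s_j$ and $w_j$, the next *knot* is

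$$s_{j+1}:=s_j+1/(8\|v\|_{w_j}^*),$$

which is $+\infty$ if $v=0$. The point $w_j$ is close for $u(s)$ throughout $[s_j,s_{j+1}]$. On reaching $s_{j+1}$, a Newton step for $u(s_{j+1})$ gives $w_{j+1}$. We may stop at any $s$, and one *closing* Newton step then gives a point centered for $u(s)$. Including the computation of knots, this requires two linear systems per Newton step. Define

$$\Lambda(s):=\int_0^s\|v\|^*_{w(u(\sigma))}\,d\sigma .$$

**Lemma 1** *(a) Following the segment up to $s$ takes at most $1+10\Lambda(s)$ Newton steps.*

*(b) If $w$ is close for $u(s)$, then $\Lambda(s)\le2+4G(u(0),w)$.*

*(c) For $a>0$, the segment from $u$ to $(1+a)u$ has $\Lambda(1)\le a\sqrt\nu$. The segment between $0$ and $u$ has $\Lambda(1)\le1+\sqrt\nu\ln(1+2^L\|u\|)$.*

PROOF. We may assume that $v\neq0$.

(a) By (3) and (B1), each interval between consecutive knots contributes at least $\frac45\cdot\frac18=\frac1{10}$ to $\Lambda$.

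(b) Let $\psi(s):=F^*(u(s))$ and $\rho:=(\psi'')^{-1/2}$, so that $\Lambda'=1/\rho$. Let

$$B(s):=G(u(0),w(u(s)))=\psi(0)-\psi(s)+s\psi'(s).$$

Then $B(0)=0$ and $B'=(s/\rho)\Lambda'$. If $s/\rho(s)\le1/2$, then (B3) gives $\rho\ge\rho(s)/2$ on $[0,s]$, and so $\Lambda(s)\le1$. Hence $B'\ge\Lambda'/2$ wherever $\Lambda>1$, which yields

$$\Lambda(s)\le1+2B(s).$$

By (B3) and the inequality $\omega(\xi)\ge\xi/2-1/4$, we have $s/\rho(s)\le2B(s)+1/2$. The convex function $G(u(0),\cdot)$ has gradient $sv$ at $w(u(s))$, and the dual norm of this gradient is $s/\rho(s)$. Therefore (3) gives

$$G(u(0),w)\ge B(s)-\frac{s}{4\rho(s)}\ge\frac{B(s)}2-\frac18 .$$

The last two displays prove (b).

(c) For $\sigma>0$, (B4) gives $\|u\|^*_{w(\sigma u)}\le\sqrt\nu/\sigma$, which proves the first claim. By (B1) and (A1), we also have $\|u\|_w^*\le R:=2^L\|u\|$ at every $w$. For the second claim, integrate the bound $R$ over $[0,1/(1+R)]$ and the bound $\sqrt\nu/\sigma$ over the rest of $[0,1]$. $\square$

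### 2.2 The description of the oracle

Put $u^l(x):=Kp^l(h^l-T^lx)$. For $t>0$ and $w=(w^1,\dots,w^K)$, define

$$\ell_t(x,w):=t\,c^{\mathsf T}x+\frac1K\sum_{l=1}^K\left[t\,u^l(x)^{\mathsf T}w^l-F^l(w^l)\right],\qquad\varphi_t(x):=\max_w\ell_t(x,w).$$

The function $\varphi_t$ is a smooth convex approximation of $tZ$. Each $\ell_t(\cdot,w)$ is an affine minorant of it, and

$$\varphi_t(x)-\ell_t(x,w)=\frac1K\sum_{l=1}^KG^l(tu^l(x),w^l). \tag{4}$$

Between calls the oracle stores an *incumbent* $(\hat x,\hat w,U)$. Here $\hat x\in X$, each $\hat w^l$ is centered for $tu^l(\hat x)$, and $U:=\ell_t(\hat x,\hat w)+1/50$. By (3) and (4),

$$\varphi_t(\hat x)\le U\le\varphi_t(\hat x)+\tfrac1{50}. \tag{5}$$

Given a test point $\bar x\in X$, realization $l$ follows the segment from $tu^l(\hat x)$ to $tu^l(\bar x)$. Each realization has its own knots, and the oracle processes all knots in increasing order.

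**Oracle.**

**begin**

1. Set $w:=\hat w$ and $s:=0$, and compute the first knot of each realization.
2. **while** $s<1$ and $\ell_t(\bar x,w)<\ell_t(\hat x,w)$ **do**
   - choose a realization $l$ whose next knot is smallest, and let $s$ be the minimum of this knot and $1$;
   - **if** $s<1$ **then** update $w^l$ by the Newton step at this knot, and compute its next knot.
3. Set $x^+:=\hat x+s(\bar x-\hat x)$. Obtain $w^+$ from a copy of $w$ by the $K$ closing steps. Set $U^+:=\ell_t(x^+,w^+)+1/50$.
4. **if** $U^+<U$ **then** replace the incumbent by $(x^+,w^+,U^+)$.
5. Return the affine function $\ell:=\ell_t(\cdot,w)$.

**end**

### 2.3 The cost of a call

**Lemma 2** *Let $U_{\rm old}$ and $U_{\rm new}$ be the values of $U$ before and after a call. Then $\ell\le\varphi_t$ and $U_{\rm new}\le\ell(\bar x)+1$. The call takes at most*

$$K\,[\,23+40(U_{\rm old}-U_{\rm new})\,]$$

*Newton steps.*

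PROOF. The loop ends by Lemma 1(a). At its end each $w^l$ is close for $tu^l(x^+)$. Moreover, either $x^+=\bar x$ or $\ell$ is nondecreasing along the segment, so $\ell(x^+)\le\ell(\bar x)$. By (3) and (4),

$$U_{\rm new}\le U^+\le\varphi_t(x^+)+\tfrac1{50}\le\ell(\bar x)+\tfrac1{25}.$$

If the loop is never entered, only the $K$ closing steps are taken. Otherwise, let $\tilde w$ be the value of $w$ at the last entry into the loop, and let $\hat x$ denote the old incumbent point. The final $s$ does not exceed any knot pending at that entry. Thus each $\tilde w^l$ is also close for $tu^l(x^+)$. Since $\ell_t(\cdot,\tilde w)$ decreases along the segment,

$$\begin{aligned}
\frac1K\sum_lG^l(tu^l(\hat x),\tilde w^l)&=\varphi_t(\hat x)-\ell_t(\hat x,\tilde w)\le\varphi_t(\hat x)-\ell_t(x^+,\tilde w)\\
&\le\varphi_t(\hat x)-\varphi_t(x^+)+\tfrac1{50}\le U_{\rm old}-U_{\rm new}+\tfrac1{25}.
\end{aligned}$$

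By Lemma 1(a) and (b), realization $l$ takes at most $21+40\,G^l(tu^l(\hat x),\tilde w^l)$ steps. Summing over $l$ completes the proof. $\square$

The proof uses self-concordance for one realization at a time. It never uses the self-concordance constant of the average $\varphi_t$, which can grow with $K$.

## 3 A class of cutting plane algorithms based on volumetric centers and dilations

As in [2], we localize the pair $z=(x,\theta)\in\mathbb R^{n+1}$. A polytope $\mathcal P$ given by $m$ constraints $\alpha_i^{\mathsf T}z\ge\beta_i$ has the volumetric barrier

$$V(z):=\tfrac12\ln\det H(z),\qquad H(z):=\sum_{i=1}^m\frac{\alpha_i\alpha_i^{\mathsf T}}{(\alpha_i^{\mathsf T}z-\beta_i)^2}.$$

Let $\sigma_i:=\alpha_i^{\mathsf T}H(z)^{-1}\alpha_i/(\alpha_i^{\mathsf T}z-\beta_i)^2$. We call $(\mathcal P,z)$ *admissible* if the volumetric method is ready to add a cut there. This means that all $\sigma_i\ge\bar\sigma$ and that the Newton decrement of $V$ at $z$ satisfies the two bounds in [2, Lemma 7]. We need only the following results of Vaidya [13] and Anstreicher [1], which are restated in [2, Lemmas 4, 5, 7 and 11].

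**Lemma 3** *There are absolute constants $\bar\sigma\in(0,1/2)$ and $\Delta^+>\Delta^->0$ such that every admissible pair $(\mathcal P,z)$ has the following properties.*

*(a) $m\le(n+1)/\bar\sigma$ and $V(z)\le\min V+1$.*

*(b) For any $\alpha\ne0$, a new admissible pair is obtained by adding one constraint with normal $\alpha$ and a suitable right-hand side $\beta<\alpha^{\mathsf T}z$, then deleting zero or more constraints, with a recentering after each change. The addition raises the value of $V$ at the current point by at least $\Delta^+$, and each deletion lowers it by at most $\Delta^-$. Each change costs $O(n^3)$ operations.*

We call the operation in (b) a *volumetric step*. A box with its midpoint is admissible, since there $\nabla V=0$ and all $\sigma_i=1/2$.

An invertible affine map, applied to both $\mathcal P$ and $z$, preserves the $\sigma_i$ and the Newton decrement. It therefore preserves admissibility. It lowers $V(z)$ by the logarithm of its absolute determinant.

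### 3.1 The statement of the algorithms

The class has one parameter $a\in(0,1/8]$. Put

$$\Omega:=2^{3L+3},\qquad D:=2+a^2\nu,\qquad t_f:=2^{L+1}\left(2D+\nu\ln(2^{L+1}\Omega)\right),\qquad r:=\frac{2^{-L}}{2+4t_f\Omega}.$$

By (A1) and (A2), the function $c^{\mathsf T}x+\sum_lp^l(h^l-T^lx)^{\mathsf T}w^l$ varies by at most $\Omega$ on $X\times W^1\times\dots\times W^K$. Hence $\varphi_t$ varies by at most $t\Omega$ on $X$. The numbers $\Omega$, $D$, $t_f$ and $1/r$ are all $2^{O(L)}$.

The algorithms maintain $t$, an incumbent, an admissible pair $(\mathcal P,z)$, and a point $\zeta\in\mathcal P$ whose last coordinate $\theta_\zeta$ is low. A constraint of the form $\theta\le\beta$ is an *objective* constraint, and all others are *nonobjective*. Writing $z=(\bar x,\bar\theta)$, we choose a normal $\alpha$ as follows.

Case 1. $\bar x\notin X$. Take an inequality $d^{\mathsf T}x\ge d_0$ of $X$ that $\bar x$ violates, and let $\alpha:=(d,0)$.

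Case 2. $\bar x\in X$. Call the oracle, which updates the incumbent and returns $\ell$.

Subcase 2.1. $\ell(\bar x)\ge\bar\theta$. Let $\alpha:=(-\nabla\ell,1)$.

Subcase 2.2. $\ell(\bar x)<\bar\theta$. Let $\alpha:=(0,-1)$.

Before making the cut, we test whether a low point would survive it. Let

$$\mathcal H:=\{z':\alpha^{\mathsf T}z'\ge\alpha^{\mathsf T}z\},\qquad\mathcal S:=\mathcal P\cap\mathcal H\cap\left([-2^L,2^L]^n\times[U-10D,\,U-D]\right).$$

The set $\mathcal S$ has $O(n)$ explicit constraints. In $O(n^4L)$ operations, the ellipsoid method [9] either finds a point of $\mathcal S$ or shows that $\mathcal S$ contains no ball of radius $r$. The test uses no second-stage data.

If no point is found, we increase $t$ and carry $\mathcal P$ over to the new function. With $U$ and $U'$ the incumbent values before and after the increase, this is done by two maps:

$$z'\mapsto\zeta+41(z'-\zeta),\qquad\text{followed by}\qquad(x,\theta)\mapsto\left(x,\ U'-10D+\tfrac12(\theta-U)\right). \tag{6}$$

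**Algorithm Class 1.**

**Initialization:**

- Set $t:=1/\Omega$ and $\hat x:=x_0$.
- For each $l$, start at $w_0^l$ and follow the segments from $\nabla F^l(w_0^l)$ to $0$ and from $0$ to $tu^l(x_0)$. This gives $\hat w$ and $U$.
- Set $\mathcal P:=[-2^L,2^L]^n\times[U-D,U]$, let $z$ be its midpoint, and set $\zeta:=(0,U-D)$.

**Main Step:**

**for** $k=0,1,\dots$ **do**

1. Choose $\alpha$ as in Cases 1 and 2, and test $\mathcal S$.
2. **if** a point of $\mathcal S$ is found **then** let $\zeta$ be that point and take the volumetric step with normal $\alpha$;
3. **else if** $t\ge t_f$ **then** stop and return $\hat x$;
4. **else**
   - for each $l$, follow the segment from $tu^l(\hat x)$ to $(1+a)tu^l(\hat x)$, obtaining an incumbent $(\hat x,\hat w',U')$ for $(1+a)t$;
   - replace $\mathcal P$, $z$ and $\zeta$ by their images under (6);
   - set $t:=(1+a)t$, $\hat w:=\hat w'$ and $U:=U'$.

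**end for**

The iterations that share one value of $t$ form a *phase*. Throughout the run, $t\le2t_f$.

### 3.2 The analysis of the algorithms

Let $\varphi_t^*:=\min_X\varphi_t$. We first compare the functions of two consecutive phases.

**Lemma 4** *Let $t':=(1+a)t$ and $g(x):=\varphi_t(x)-\varphi_t^*$. There is a number $C$ such that*

$$\tfrac12g(x)-2a^2\nu\le\varphi_{t'}(x)-C\le2g(x)+4a^2\nu\qquad\text{for all }x\in X.$$

PROOF. Consider first one realization. Fix $u$ and $w\in\operatorname{int}W$, and write $y:=u^{\mathsf T}(w-w(u))$ and $G:=G(u,w)$. Then $G=F(w)-F(w(u))-y$. The tangent inequality for the concave function $\exp(-F/\nu)$ at $w(u)$ gives $F(w)-F(w(u))\ge-\nu\ln(1-y/\nu)$. Since $\omega(\xi)\ge\xi^2/(2+2|\xi|)$, it follows that

$$G\ge\nu\,\omega(-y/\nu)\ge\frac{y^2}{2(\nu+|y|)}.$$

Thus $|y|\le2G+\sqrt{2\nu G}$. Using $a\le1/8$ and $a\sqrt{2\nu G}\le G/4+2a^2\nu$, we obtain

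$$a|y|\le\tfrac12G+2a^2\nu .$$

The convex function $G(\cdot,w)$ has gradient $w(u)-w$ at $u$. Hence, whenever $|\gamma-1|\le a$,

$$G(\gamma u,w)\ge G-(\gamma-1)y\ge\tfrac12G(u,w)-2a^2\nu.$$

Apply this to $u$ with $\gamma:=1+a$, and to $(1+a)u$ with $\gamma:=1/(1+a)$. The result is

$$\tfrac12G(u,w)-2a^2\nu\le G((1+a)u,w)\le2G(u,w)+4a^2\nu. \tag{7}$$

Now let $x^*$ minimize $\varphi_t$ on $X$, and let $w^*$ maximize $\ell_t(x^*,\cdot)$. For $x\in X$,

$$e(x):=\ell_t(x,w^*)-\ell_t(x^*,w^*)=\nabla\varphi_t(x^*)^{\mathsf T}(x-x^*)\ge0.$$

With $C:=\ell_{t'}(x^*,w^*)$, equation (4) gives

$$\begin{aligned}
g(x)&=e(x)+\frac1K\sum_lG^l(tu^l(x),w^{*l}),\\
\varphi_{t'}(x)-C&=(1+a)e(x)+\frac1K\sum_lG^l(t'u^l(x),w^{*l}).
\end{aligned}$$

The lemma follows from (7), because $e(x)\ge0$ and $\frac12\le1+a\le2$. $\square$

Define

$$\mathcal E_t:=\{(x,\theta):x\in X,\ \theta\ge\varphi_t(x)\},\qquad\mathcal E_t^0:=\{(x,\theta)\in\mathcal E_t:\theta\le\varphi_t^*+1\}.$$

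With $\delta:=1/(2+2t\Omega)$, convexity gives $\varphi_t\le\varphi_t^*+1/2$ on $x^*+\delta(X-x^*)$. The product of this set with $[\varphi_t^*+1/2,\varphi_t^*+1]$ lies in $\mathcal E_t^0$. By (A1), therefore,

$$\mathcal E_t^0\text{ contains a ball of radius }r\qquad(t\le2t_f). \tag{8}$$

**Lemma 5** *At the beginning of every iteration,*

*(a) $U-10D\le\varphi_t^*\le U$;*

*(b) every nonobjective constraint of $\mathcal P$ holds on $\mathcal E_t$;*

*(c) $\zeta\in\mathcal P$, and every objective constraint $\theta\le\beta$ of $\mathcal P$ has $\beta\ge U-1$ and $\beta\ge\theta_\zeta+D-1$.*

*Moreover, whenever the test finds no point, $\varphi_t^*\ge U-2D$.*

PROOF. Initially $t\Omega=1$, so (5) gives $\varphi_t^*\ge U-2\ge U-D$, and (a)–(c) hold for the box.

Suppose that they hold at the beginning of an iteration. A call does not increase $U$ and preserves (5), so they still hold after the call. In Case 1 and Subcase 2.1, we have $\mathcal E_t\subset\mathcal H$. In Subcase 2.2, we have $\mathcal H=\{\theta\le\bar\theta\}$, and Lemma 2 gives $\bar\theta>\ell(\bar x)\ge U-1$.

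Suppose that a point is found. The constraint added is weaker than $\mathcal H$, so (b) and the inequalities $\beta\ge U-1$ persist. The new $\zeta$ lies in $\mathcal P\cap\mathcal H$ and hence in the new polytope. It satisfies $\theta_\zeta\le U-D$, which completes (c).

Suppose that no point is found. If $\varphi_t^*+1\le U-D$ held, then $\mathcal E_t^0\subset\mathcal S$, contradicting (8). Hence $\varphi_t^*>U-D-1\ge U-2D$, as claimed.

It remains to examine the passage to $t'=(1+a)t$. We now know that $g(\hat x)\le2D$. By (5) and Lemma 4,

$$U'\le C+4D+4a^2\nu+\tfrac1{50}\le C+8D.$$

The lower bound in Lemma 4 then gives

$$\varphi_{t'}(x)\ge U'-10D+\tfrac12g(x)\qquad(x\in X). \tag{9}$$

Since $g\ge0$, this and (5) prove (a) for the new phase.

The first map in (6) only weakens constraints, because $\zeta\in\mathcal P$. Since $g\ge\varphi_t-U$, inequality (9) shows that the image of $\mathcal E_t$ under the second map contains $\mathcal E_{t'}$. This proves (b).

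Finally, $D-1\ge D/2$, so the first map sends an objective right-hand side $\beta$ to

$$\beta+40(\beta-\theta_\zeta)\ge U-1+20D.$$

The second map sends this to a number at least $U'-1/2$. The difference $\beta-\theta_\zeta$ is multiplied by $41/2$, and the image of $\zeta$ lies in the image of $\mathcal P$. This proves (c). $\square$

We can now prove the main result.

**Theorem 6** *Assume (A1) and (A2), and let $a\in(0,1/8]$. The corresponding member of Algorithm Class 1 returns $\hat x\in X$ with $Z(\hat x)\le\min_XZ+2^{-L}$. It makes $O(n_1L/a)$ iterations and oracle calls. The number of second-stage Newton steps, summed over all realizations and including the initialization, is*

$$O\!\left(K\left(\frac{n_1}a+a\nu\right)L\right).$$

*The implied constants are absolute.*

PROOF. The number of phases is $J=O(\ln(t_f\Omega)/a)=O(L/a)$.

*Iterations.* By Lemma 5, $\mathcal P$ always contains $\frac23\zeta+\frac13\mathcal E_t^0$. Indeed, the nonobjective constraints hold on this set by convexity. For an objective constraint we have $\theta_\zeta\le\beta-1$, while $\theta\le U+1\le\beta+2$ on $\mathcal E_t^0$.

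By (8), $\mathcal P$ therefore contains a ball of radius $r/3$. At the center of this ball, $H\preceq(9m/r^2)I$. Lemma 3(a) now gives

$$V(z)\le1+(n+1)\ln(3\sqrt m/r)=O(nL).$$

Consider $\Psi:=V(z)-\Delta^-m$. It is at least $-O(nL)$ for the initial box and never exceeds $O(nL)$. Each volumetric step raises it by at least $\Delta^+-\Delta^-$. Each application of (6) lowers it by at most $(n+1)\ln41$. Hence there are $O(nL+nJ)$ volumetric steps. Every other iteration ends a phase, so the algorithm stops after $N=O(n_1L/a)$ iterations.

*Newton steps.* By Lemma 5(a) and (5), $U$ decreases by at most $10D$ within a phase. By Lemma 2, the calls take at most $K(23N+400DJ)$ steps altogether. By Lemma 1, the changes of $t$ take at most $KJ(1+10a\sqrt\nu)$ steps.

For the initialization, (B4) and (A1) give $\|\nabla F^l(w_0^l)\|\le\nu2^L$. Also $2^L\|u^l(x_0)\|/\Omega\le Kp^l$, and concavity gives $K^{-1}\sum_l\ln(1+Kp^l)\le\ln2$. By Lemma 1, the initialization takes $O(K\sqrt\nu\,L)$ steps. The stated total follows because $D=2+a^2\nu$ and $2\sqrt\nu\le1/a+a\nu$.

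*Accuracy.* Adding constants to the $F^l$ does not change $\varphi_t-\varphi_t^*$, so we may suppose that each has minimum $0$. Then $\varphi_t^*\le t\min_XZ$.

Let $\delta:=2^{-L-1}/\Omega$. For each $l$, take a maximizer of (2) at $\hat x$ and move it a fraction $\delta$ of the way to the minimizer of $F^l$. Concavity of $\exp(-F^l/\nu)$ shows that $F^l\le\nu\ln(1/\delta)$ at the resulting point. Consequently,

$$\varphi_t(\hat x)\ge tZ(\hat x)-t\delta\Omega-\nu\ln(1/\delta).$$

At termination $t\ge t_f$, and Lemma 5 gives $\varphi_t(\hat x)\le\varphi_t^*+2D$. Hence

$$Z(\hat x)-\min_XZ\le\delta\Omega+\frac{2D+\nu\ln(1/\delta)}{t_f}=2^{-L}.\qquad\square$$

## 4 Consequences for stochastic linear programs

We now use the logarithmic barriers, so that $\nu=n_2$.

**Theorem 7** *Assume (A1) and (A2).*

*(a) With $a:=1/8$, problem (1) is solved to accuracy $2^{-L}$ with $O(n_1L)$ oracle calls and an average of $O((n_1+n_2)L)$ second-stage Newton steps per realization.*

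*(b) With $a:=\frac18\min\{1,\sqrt{n_1/n_2}\}$, it is solved to the same accuracy with $O(\sqrt{n_1(n_1+n_2)}\,L)$ oracle calls and an average of $O(\sqrt{n_1(n_1+n_2)}\,L)$ second-stage Newton steps per realization.*

PROOF. Substitute the two values of $a$ in Theorem 6. $\square$

The remaining work is as follows, with logarithms and square roots counted as single operations. A Newton step costs $O(n_2m_2^2)$ operations, and selecting the next knot from a heap costs $O(\log K)$. The difference tested in the while loop is updated in $O(m_2)$ operations per step. Each call or change of $t$ needs $O(1)$ products with every $T^l$ and its transpose, at a cost of $O(Kn_1m_2)$.

The first-stage work is $O(n_1^4L)$ per iteration. This exceeds the $O(n_1^3)$ of [2] because of the test on $\mathcal S$, but it does not depend on $K$.

The proof of Theorem 6 uses the sets $W^l$ only through (2), (A1) and their barriers. It therefore applies to any recourse function of the form (2) with compact convex sets $W^l$ satisfying (A1). On the other hand, our bounds concern total work. A single realization may take far more steps than the average, and the oracle processes knots sequentially, so we claim no bound on parallel time. We also do not know whether the bound in Theorem 7(b) is optimal.

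For comparison, we list the bounds on the number of second-stage Newton steps per realization.

Path following on the whole program, or with barrier decomposition [4,17]:
$O(\sqrt{n_1+Kn_2}\,L)$.

Volumetric algorithm of [2], with $O(n_1L)$ restarted calls:
$O(n_1\sqrt{n_2}\,L^2)$.

Algorithm Class 1 as in Theorem 7(a), with $O(n_1L)$ calls:
$O((n_1+n_2)L)$ on average.

Algorithm Class 1 as in Theorem 7(b):
$O(\sqrt{n_1(n_1+n_2)}\,L)$ on average.
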